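\documentclass[10pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Limits of scale-free behaviour in finite driven excitatory networks: optimal wiring and the effect of binning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a finite neuronal network, power-law avalanches and long-range temporal correlations extend over a limited range of scales. We ask how large this range can be made by choosing the synaptic weights and constant external inputs of $N$ stochastic two-state excitatory neurons. We assume that the activation function is concave, that each neuron receives a bounded total weight, and that the network is fully quiescent for at least a fraction $1/N$ of the time. We consider the tails of the size and duration of avalanches, delimited by returns to the quiescent state, and the autocorrelation of network activity. If the weight bound exceeds the mean-field critical value, the longest range over which any one of these can follow a power-law to within a large constant factor is $\exp(N^{1/2+o(1)})$. If a factor $K$ with $\log N\ll\log K\ll N$ is allowed, we find the logarithm of the optimal range with its exact leading constant. The limit arises because well-separated slow timescales must be carried by disjoint groups of neurons. We further show that the binning method, which cuts the spike train at gaps longer than the mean interspike interval, escapes this limit. For every tail exponent above one, binned avalanches can follow a power-law, to within a factor polynomial in $N$, over a range $\exp(N^{1-\varepsilon})$.
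\end{abstract}

\section*{Introduction}

Two observations are widely taken as evidence that neuronal networks operate near a critical state: power-law distributions of avalanche size and duration~\cite{bp}, and long-range temporal correlations (LRTCs), that is, a power-law decay of the autocorrelation of activity~\cite{lk}. A finite Markovian network can display neither exactly, since all of its tails are eventually exponential. The relevant quantity is therefore the range of scales over which the power-law holds.

For a fully connected excitatory network at its critical point and without input, the power-law in avalanche size is cut off at about the number of neurons~\cite{kessler,taylor}. Hartley et al.~\cite{hartley} added a constant external input and separated the firing into avalanches by binning. They observed partial scale-free behaviour, together with temporal correlations in the waiting times whose range grew with system size. They left open the effects of topology, of spatially structured input and of the definition of an avalanche. Later work has shown that input can also change the avalanche exponent~\cite{das}.

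Topology is known to matter. In a Griffiths phase, locally supercritical regions have lifetimes exponential in their sizes, and a mixture of such regions produces power-laws~\cite{munoz,moretti,cota}. Rigorous work on general finite graphs has concentrated on a single timescale, the extinction time of the whole network~\cite{mmvy,sv}. This can be exponential in $N$, and its rate is known exactly in the fully connected case~\cite{ad}. These results leave room for a power-law of range $e^{cN}$. Such a law needs only of order $N$ geometrically spaced exponentials~\cite{fw}, and the network has $2^N$ states. We know of no earlier bound for arbitrary wiring that excludes it.

The definition of an avalanche is also known to matter. Binning a spike train with a fluctuating rate can produce approximate power-laws without criticality~\cite{td,ps}, and the exponent can depend on the temporal resolution~\cite{notarmuzi}.

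This paper addresses three questions:
\begin{enumerate}
\item Over all wirings of bounded strength, how long can the power-law in avalanche size or duration be in a driven network with periods of silence?
\item How far can LRTCs in the activity of such a network extend?
\item Can binning yield a longer power-law than any such network can produce when avalanches are delimited by returns to the quiescent state?
\end{enumerate}
The first two questions have the same answer, which is exponential in $N^{1/2+o(1)}$. The networks attaining it are a deterministic version of the Griffiths mechanism, and the main work is to prove that no other wiring does better. The answer to the third question is yes, for tail exponents above one.

\section*{The model}

We use the model of~\cite{hartley} with general weights and inputs, and measure time in units of the mean recovery time. The state $X_t\subseteq\{1,\dots,N\}$ is the set of active neurons, and $A_t=|X_t|$. An active neuron becomes quiescent at rate $1$. In state $\xi$, a quiescent neuron $i$ fires (becomes active) at rate
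\[
\beta_i(\xi)=f\Big(\sum_{j\in\xi}w_{ij}+h_i\Big).
\]
Throughout, $R>1$ is fixed and we assume the following.
\begin{enumerate}
\item The weights satisfy $w_{ij}\ge0$, $w_{ii}=0$ and $\sum_jw_{ij}\le R$ for each $i$. They need not be symmetric.
\item The inputs $h_i\ge0$ are constant in time, and $\sum_if(h_i)>0$.
\item The function $f$ is non-decreasing and concave on $[0,\infty)$, with $f(0)=0$ and $f(x)\le x$. In particular $f(x+y)\le f(x)+f(y)$.
\end{enumerate}
Both the linear and the saturating activation functions of~\cite{hartley} are included. A network is \emph{linear} if $f(x)=x$. The \emph{undriven} network is obtained by setting all $h_i=0$.

The state $\emptyset$ can be reached from every state, so there is a unique stationary distribution $\pi$. We call the network \emph{intermittent} if $\pi(\emptyset)\ge1/N$. The critical networks of~\cite{hartley}, which are linear with $w_{ij}=1/N$ and $h\le1/N$, are intermittent for $N\ge3$, because for them $\pi(A=j)/\pi(\emptyset)\le1-(j-1)/N$ for $j\ge1$.

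\subsection*{Avalanches and the range of a power-law}

An \emph{avalanche} is an excursion of the driven network away from $\emptyset$. Let $D$ be its duration and $S$ its number of firings. We study the three markers
\[
F_D(t)=\PP(D>t),\qquad F_S(t)=\PP(S>t),\qquad F_C(t)=\frac{\mathrm{Cov}_\pi(A_0,A_t)}{\mathrm{Var}_\pi(A_0)}.
\]
The binning method of~\cite{hartley} instead cuts the pooled spike train wherever two consecutive firings are more than $\delta$ apart, where $1/\delta$ is the stationary firing rate of the network. We call the pieces \emph{binned avalanches}, and write $\hat D$ and $\hat S$ for the duration and size of a typical one.

A function $F$ follows a power-law with \emph{exponent} $a>0$, \emph{tolerance} $K$ and \emph{range} $T$ if $(1+t)^aF(t)$ is positive and varies by a factor of at most $K$ on $[0,T]$. The usual size exponent $3/2$ corresponds to the tail exponent $a=1/2$. For $F_C$, an exponent $a<1$ corresponds to a Hurst exponent $1-a/2$. Put
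\[
I=\int_0^{1-1/R}\log\big(R(1-x)\big)\,dx=\log R-1+\frac1R .
\]
Positive constants $c$, $C$, $K_0$ depend only on $R$ and $a$ (and on $r$ in Theorem~\ref{thm:bin}), and $c$, $C$ may change from line to line. We always take $N$ large in terms of these parameters.

\begin{theorem}\label{thm:main}
Let $F$ be any one of $F_D$, $F_S$, $F_C$, and let $1\le K\le e^N$.

(a) If $F$ follows a power-law with exponent $a$, tolerance $K$ and range $T$ in an intermittent network, then
\[
\log T\le\sqrt{\frac{2IN}{a}\,(\log K+C\log N)}+C\log(KN).
\]

(b) If $K\ge K_0$, there is a linear network with $\pi(\emptyset)\ge1/2$ in which $F$ follows a power-law with exponent $a$, tolerance $K$ and range $T$, where
\[
\log T\ge\sqrt{\frac{2IN}{a}\,(\log K-C\log\log K)}-C\log(KN).
\]
In particular, if $\log N\ll\log K\ll N$, the largest range among intermittent networks satisfies
\[
\log T\sim\sqrt{2IN\log K/a}.
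\]
\end{theorem}

For fixed $K\ge K_0$ the optimal $\log T$ thus lies between constant multiples of $\sqrt N$ and $\sqrt{N\log N}$. The next result, proved in Appendix~2, shows that $\sqrt N$ is the correct order for durations in linear networks with $\pi(\emptyset)\ge1/2$.

\begin{theorem}\label{thm:fixed}
If $F_D$ follows a power-law with exponent $a$, tolerance $K$ and range $T$ in a linear network, then $\log T\le C\sqrt{N\ell}+C\ell$, where $\ell=\log(2K/\pi(\emptyset))$.
\end{theorem}

With a tolerance polynomial in $N$, Theorem~\ref{thm:main} gives $\log T=O(\sqrt{N\log N})$. Binned avalanches can go much further.

\begin{theorem}\label{thm:bin}
Let $a>1$ and let $r\ge2$ be an integer. There is a linear network with $\pi(\emptyset)\ge c$ in which both $\PP(\hat S>t)$ and $\PP(\hat D>t)$ follow power-laws with exponent $a$, tolerance $N^C$ and range $\exp(cN^{r/(r+1)})$. In any intermittent network, a power-law for $\PP(\hat S>t)$ with tolerance at most $e^N$ has range at most $e^{CN}$.
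\end{theorem}

\subsection*{Superposition of networks}

The firing rates increase with the state, so copies of a network started from different states or at different times can be built from the same Poisson processes in a way that preserves inclusion~\cite{ips}. For a linear network this construction is explicit. Neuron $i$ carries recovery marks at rate $1$ and input marks at rate $h_i$, and receives arrows from $j$ at rate $w_{ij}$. Following the arrows backwards in time gives the \emph{dual process}, a set from which each member $i$ is removed at rate $1$ and to which it adds $j$ at rate $w_{ij}$.

Concavity of $f$ enters through the following comparison.

\begin{lemma}\label{lem:sup}
Let $X,Y^1,\dots,Y^k$ be systems with recovery rate $1$ and arbitrary state-dependent firing rates $\beta_i,\beta_i^1,\dots,\beta_i^k$. Suppose that $\beta_i(\xi)\le\sum_l\beta_i^l(\zeta^l)$ for all $i$ whenever $\xi\subseteq\bigcup_l\zeta^l$. If $X_0\subseteq\bigcup_lY^l_0$, the systems can be coupled so that the $Y^l$ are independent and $X_t\subseteq\bigcup_lY^l_t$ for all $t$.
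\end{lemma}

\begin{proof}
Run the $Y^l$ independently. A neuron active in $X$ recovers when it recovers in the first $Y^l$ that currently contains it. A neuron quiescent in $X$ but active in some $Y^l$ fires in $X$ at rate $\beta_i$, using a separate clock. When a neuron quiescent in every $Y^l$ fires in one of them, it also fires in $X$ with probability $\beta_i/\sum_l\beta_i^l$. These rules give $X$ the correct rates and preserve the inclusion.
\end{proof}

Let $\tau=\inf\{t\ge0:X_t=\emptyset\}$. Let $u_t(\xi)$ be the probability that the \emph{undriven} network started from $\xi$ is non-empty at time $t$. It increases with $\xi$ and decreases with $t$. Writing $\PP_\xi$ for the law of the driven network, we have
\begin{equation}\label{eq:basic}
u_t(\xi\cup\zeta)\le u_t(\xi)+u_t(\zeta),\qquad
\PP_\xi(\tau>t)\ge u_t(\xi),\qquad
\PP_\xi(X_t=\emptyset)\ge\pi(\emptyset)\big(1-u_t(\xi)\big).
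\end{equation}
The first two inequalities follow directly from Lemma~\ref{lem:sup}. For the third, dominate the network by the undriven network started from $\xi$ and an independent driven network started from $\emptyset$. By monotonicity, the latter is empty at any given time with probability at least $\pi(\emptyset)$.

\subsection*{The probability of silence}

The constant $I$ comes from a lower bound on $\pi(\emptyset)$ that holds for every wiring. A distribution is \emph{associated} if any two increasing functions of the state have non-negative covariance. By Harris's theorem~\cite[Theorem 1.4]{liggett}, $\pi$ is associated.

We also use a refinement due to Liggett~\cite[Theorem 1.13(a)]{liggett}, which builds on~\cite{bhk}. Call a distribution \emph{downward conditionally associated} if it is associated after reweighting by any strictly positive, decreasing, log-supermodular function. A spin system with constant death rates and increasing submodular birth rates preserves this property. Product distributions have the property and it passes to limits, so $\pi$ has it in every linear network.

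\begin{lemma}\label{lem:silence}
A linear network of $n$ neurons with all inputs equal to $h>0$ satisfies
\[
\pi(\emptyset)\ge\exp\Big(-n\int_0^1\log_+\rho(x)\,dx\Big),\qquad \rho(x)=(1-x)(R+h/x).
\]
Consequently, an undriven linear network of $n\le N$ neurons, started from any state, is empty at time $N^3$ with probability at least $N^{-2}e^{-In}$.
\end{lemma}

\begin{proof}
For $p\in[0,\infty)^n$ put $g_p(\xi)=\exp(-\sum_{i\in\xi}p_i)$ and $Z(p)=\E_\pi g_p$. The distribution $\pi_p=g_p\pi/Z(p)$ is associated, by Liggett's theorem. Let $x_i=\pi_p(i\in\xi)=-\partial_{p_i}\log Z$. The generator applied to $g_p$ has mean zero under $\pi$. Together with association this gives
\begin{align}
0&=\sum_i(1-e^{-p_i})\Big(x_ie^{p_i}-\E_{\pi_p}\big[\mathbf 1_{i\notin\xi}\,\beta_i(\xi)\big]\Big)\notag\\
&\ge\sum_i(1-e^{-p_i})\Big(x_ie^{p_i}-(1-x_i)\big(h+\textstyle\sum_jw_{ij}x_j\big)\Big).\label{eq:tilt}
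\end{align}
We now choose $p$ so as to equalise the activities. For $x>0$ define
\[
\Phi(x)=\min_{p\in[0,\infty)^n}\Big(\log Z(p)+x\sum_ip_i\Big).
\]
The minimum is attained because $Z\ge\pi(\emptyset)$. The function $\Phi$ is concave, with $\Phi(0+)=\log\pi(\emptyset)$ and $\Phi(1)=0$.

Fix $x<1$. At a minimiser, $x_i\le x$ for every $i$, with equality whenever $p_i>0$. Hence~\eqref{eq:tilt} gives $\sum_i\phi(p_i)\le0$, where $\phi(q)=(1-e^{-q})(e^q-\rho(x))$. The function $\phi$ is convex, and is positive for $q>\log_+\rho(x)$. By Jensen's inequality, $\sum_ip_i\le n\log_+\rho(x)$. Since $\Phi'(x)=\sum_ip_i$ wherever the derivative exists, integration over $(0,1)$ proves the first claim.

For the second claim, add the input $h=1/N$, which can only increase the activity. We have $\log_+\rho(x)\le\log_+(R(1-x))+\log(1+h/x)$ and $\int_0^1\log(1+h/x)\,dx\le h+h\log(1+1/h)$. Therefore $\pi(\emptyset)\ge e^{-In}/(e(N+1))$.

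The state of a given neuron at time $t$ depends on the initial state only if its dual process survives for time $t$ and meets no input mark. The input marks are independent of the dual, so this has probability at most $e^{-ht}$. The probability of being empty at time $N^3$ is thus at least $\pi(\emptyset)-Ne^{-N^2}\ge N^{-2}e^{-In}$.
\end{proof}

\subsection*{Each timescale needs its own neurons}

Lemma~\ref{lem:silence} says that a lifetime $s$ requires about $I^{-1}\log s$ neurons. The central step is to show that these costs add over separated timescales.

\begin{proposition}\label{prop:ladder}
In an intermittent network, let $Q(t)=\PP(\tau>t)$ for an arbitrary initial distribution. Suppose that the times $1\le s_1<t_1<\dots<s_d<t_d$ satisfy
\[
Q(t_k)\le N^{-6}Q(s_k)\quad(k\le d),\qquad s_{k+1}\ge N^4t_k\quad(k<d),\qquad Q(s_d)\ge e^{-N^2}.
\]
Then
\[
\sum_{k=1}^d\log s_k\le IN+10\,d\log N.
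\]
\end{proposition}

\begin{proof}
Put $t_0=0$ and
\[
U_k=\{i:u_{t_k}(\{i\})\le N^{-5}\},\qquad W_k=U_k\setminus U_{k-1}.
\]
Then $\emptyset=U_0\subseteq U_1\subseteq\cdots$, so the sets $W_k$ are disjoint. It suffices to prove that $s_k\le N^{10}e^{I|W_k|}$ for each $k$. Let $\tilde X$ be the driven network in which neurons outside $U_k$ are held quiescent.

\emph{Step 1: activity can persist within $U_k$.} If a neuron outside $U_k$ is active at some time before $\tau$, then by~\eqref{eq:basic} the activity lasts a further time $t_k$ with probability at least $N^{-5}$. By the strong Markov property, the probability that such a neuron is ever active before $\tau$ is at most $N^5Q(t_k)\le Q(s_k)/2$. Hence, from some initial state,
\begin{equation}\label{eq:persist}
\PP\big(\tilde X_t\ne\emptyset\text{ for all }t\le s_k\big)\ge\tfrac12e^{-N^2}.
\end{equation}

\emph{Step 2: the neurons of $U_{k-1}$ give little help.} Consider three independent systems:
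\begin{itemize}
\item $Y$ is the undriven linear network restricted to $W_k$, started from $W_k$.
\item $Y'$ is the full undriven network with $R$ added to the firing rate of every neuron of $U_{k-1}$, started from $U_{k-1}$.
\item $Y''$ is the full driven network, started from $\emptyset$.
\end{itemize}
We have $f(x+y+z)\le x+f(y)+f(z)$, and a neuron of $U_{k-1}$ receives weight at most $R$ from $W_k$. Lemma~\ref{lem:sup} therefore gives $\tilde X_t\subseteq Y_t\cup Y'_t\cup Y''_t$ from any initial state in $U_k$.

Write $u=u_{t_{k-1}}$. Along the undriven dynamics $u$ is a supermartingale, since $u_t$ decreases with $t$. By subadditivity, $u(Y'_0)\le N^{-4}$, and each extra firing in $Y'$ raises $u$ by at most $N^{-5}$. Extra firings occur at rate at most $RN$, so
\[
\E\,u(Y'_{N^3})\le N^{-4}+N^3\cdot RN\cdot N^{-5}\le\tfrac14 .
\]
Thus at time $N^3$ the independent events $\{Y=\emptyset\}$, $\{u(Y')\le1/2\}$ and $\{Y''=\emptyset\}$ have probabilities at least $N^{-2}e^{-I|W_k|}$, $1/2$ and $1/N$. From every state in $U_k$ it follows that
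\[
\PP\big(u(\tilde X_{N^3})\le\tfrac12\big)\ge\tfrac12N^{-3}e^{-I|W_k|}.
\]

\emph{Step 3: the lifetime within $U_k$.} By Step 2, $\tilde X$ reaches a state with $u\le1/2$ in mean time at most $2N^6e^{I|W_k|}$. By~\eqref{eq:basic} and monotonicity, it is then empty a time $t_{k-1}$ later with probability at least $1/(2N)$. Repeating until this succeeds, the mean time to reach $\emptyset$ from any state is at most
\[
\bar\tau=4N^7e^{I|W_k|}+2Nt_{k-1}.
\]
Markov's inequality, applied in successive intervals of length $2\bar\tau$, bounds the left side of~\eqref{eq:persist} by $2^{1-s_k/(2\bar\tau)}$. Hence
\[
s_k\le3N^2\bar\tau=12N^9e^{I|W_k|}+6N^3t_{k-1}.
\]
The last term is at most $s_k/2$, so $s_k\le N^{10}e^{I|W_k|}$.
\end{proof}

\subsection*{Distributions of avalanche size and duration}

Suppose that $Q$ is as in Proposition~\ref{prop:ladder}, that $Q(0)=1$, and that $Q$ follows a power-law with exponent $a$, tolerance $K\le e^{2N}$ and range $T$. We claim that
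\begin{equation}\label{eq:range}
\log T\le\sqrt{2IN\ell}+6\ell,\qquad\text{where } e^{\ell}=2N^4(KN^6)^{1/a}.
\end{equation}
If not, put $d=5+\lfloor\sqrt{2IN/\ell}\rfloor$, so that $e^{(d+1)\ell}\le T$. Take $s_k=e^{k\ell}$ and $t_k=s_{k+1}/N^4$. Then $Q(t_k)/Q(s_k)\le K(2s_k/t_k)^a=N^{-6}$. Also $d\ell=O(N)$, so $Q(s_d)\ge K^{-1}(1+s_d)^{-a}\ge e^{-N^2}$. Proposition~\ref{prop:ladder} and $\ell\ge4\log N$ give
\[
\tfrac12d(d+1)\ell\le IN+\tfrac52d\ell .
\]
This says that $d(d-4)\le2IN/\ell$, which contradicts the choice of $d$.

Taking the initial state to be the first neuron of an avalanche gives $Q=F_D$. This proves Theorem~\ref{thm:main}(a) for durations.

For the other two markers we may assume that $2N^3\le T\le\exp(N^{3/2})$. A smaller range already satisfies the bound, and a larger one can be reduced, since the bound on $\log T$ is $O(N)$.

The size $S$ equals the number of recoveries in the avalanche, and these occur at a rate between $1$ and $N$ while it lasts. Poisson tail bounds give
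\[
F_S(2Nt)-e^{-t/8}\le F_D(t)\le F_S(t/2)+e^{-t/8}.
\]
If $F_S$ follows a power-law with $K\le e^N$, the exponential terms are negligible for $N^2\le t\le T/(2N)$. For $t\le N^2$ we use $F_D(N^2)\le F_D(t)\le1$. So $F_D$ follows a power-law with the same exponent, tolerance $KN^C$ and range $T/(2N)$, and~\eqref{eq:range} proves Theorem~\ref{thm:main}(a) for sizes.

\subsection*{Long-range temporal correlations}

In an intermittent network, the autocorrelation is determined up to powers of $N$ by the time remaining in the current avalanche.

\begin{lemma}\label{lem:corr}
In an intermittent network let $Q(t)=\PP_\pi(\tau>t\mid X_0\neq\emptyset)$. Then for all $t\ge0$,
\[
N^{-3}F_C(t)\le Q(t)\le N^6F_C(t/N^3)+e^{-N^2}.
\]
\end{lemma}

\begin{proof}
Put $q=1-\pi(\emptyset)$, $g_t(\xi)=\E_\xi A_t-\E_\emptyset A_t$ and $\bar g_t=\E_\pi g_t$. By the monotone coupling, $g_t$ is increasing and $0\le g_t(\xi)\le N\PP_\xi(\tau>t)$. Let
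\[
\Gamma(t)=\mathrm{Cov}_\pi(A_0,A_t)=\mathrm{Cov}_\pi(|\xi|,g_t(\xi)).
\]
The function $|\xi|-\mathbf 1_{\xi\ne\emptyset}$ is increasing and $\pi$ is associated. Hence $\Gamma(t)\ge\mathrm{Cov}_\pi(\mathbf 1_{\xi\ne\emptyset},g_t)=\pi(\emptyset)\bar g_t$, and so
\[
\bar g_t/N\le\Gamma(t)\le N\bar g_t\le N^2q\,Q(t).
\]
In particular $q/N\le\Gamma(0)\le N^2q$. This gives the first inequality of the lemma, and also $\bar g_t\le N^3qF_C(t)$.

For the second inequality, couple the stationary network with $N^3$ copies, the $j$th of which starts from $\emptyset$ at time $(j-1)t$. At time $jt$ this copy differs from the stationary network with probability at most $\bar g_t$. It is then empty with probability at least $1/N$, and these events are independent of each other and of $X_0$. Therefore
\[
q\,Q(N^3t)\le N^3\bar g_t+q(1-1/N)^{N^3}\le q\big(N^6F_C(t)+e^{-N^2}\big).\qedhere
\]
\end{proof}

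If $F_C$ follows a power-law with $K\le e^N$ and $T\le\exp(N^{3/2})$, the term $e^{-N^2}$ is negligible. Then $Q$ follows a power-law with the same exponent and range, and with tolerance $KN^C$. Applying~\eqref{eq:range} completes the proof of Theorem~\ref{thm:main}(a).

\subsection*{A modular network that attains the bound}

A \emph{module} of size $n$ is a fully connected linear network with weights $R/n$. Start an undriven module from one active neuron. Let $F_D^{(n)}$ and $F_S^{(n)}$ be the tails of the duration and size of the resulting avalanche, and put
\[
F_C^{(n)}(t)=\frac{\E\int_0^\infty A_sA_{s+t}\,ds}{\E\int_0^\infty A_s^2\,ds}.
\]
Let $\theta_n=n^{1/2}e^{In}$ for sizes, and $\theta_n=n^{-1/2}e^{In}$ for the other two markers. The following estimates are of a standard kind (compare~\cite{ad}) and are proved in Appendix~1.

\begin{lemma}\label{lem:module}
For each marker and all large $n$, we have $F^{(n)}(t)\ge c$ for $t\le c\theta_n$, and $0\le F^{(n)}(t)\le Ce^{-ct/\theta_n}$ for all $t$.
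\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Fix $n_0$ so that, for $n\ge n_0$, Lemma~\ref{lem:module} holds, $\theta_n\ge1$ and $\theta_{n+1}\ge e^{I/2}\theta_n$. For an integer $m\ge1$, take mutually unconnected modules of sizes
\[
n_k=n_0+km,\qquad 0\le k\le d=\max\big(0,\lfloor\sqrt{2N/m}\rfloor-2n_0\big).
\]
These fit in the network, since for $d\geq1$ their total size is at most $m(d+2n_0)^2/2\le N$. The remaining neurons have no synapses and no input. Module $k$ receives total input $\varepsilon\eta_k$, shared equally among its neurons.

As $\varepsilon\to0$, the probability of a further input mark during an avalanche tends to zero. So $F_D$ and $F_S$ converge uniformly to mixtures of the $F^{(n_k)}$ with weights proportional to $\eta_k$. Covariances add over modules. By the renewal-reward theorem, the autocovariance of module $k$ is $\varepsilon\eta_k\E\int A_sA_{s+t}\,ds+o(\varepsilon)$, uniformly for bounded $t$. For each marker we can therefore choose the $\eta_k$ so that the limit of $F$ is proportional to
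\[
\Sigma(t)=\sum_{k=0}^d\theta_{n_k}^{-a}F^{(n_k)}(t).
\]

The $\theta_{n_k}$ grow at least geometrically, so Lemma~\ref{lem:module} gives $\Sigma(t)\le C(1+t)^{-a}$. For $t\le T:=c\theta_{n_d}$, keep only the first term with $t\le c\theta_{n_k}$. Since $\theta_{n+m}/\theta_n\le e^{Im}\sqrt{1+m}$, this gives
\[
\Sigma(t)\ge c\big(e^{Im}\sqrt{1+m}\big)^{-a}(1+t)^{-a}.
\]
For small $\varepsilon$ we thus have $\pi(\emptyset)\ge1/2$ and a tolerance of at most $C(e^{Im}\sqrt{1+m})^a$. Take the largest $m$ for which this is at most $K$; it exists if $K\ge K_0$. Then $Im\ge(\log K-C\log\log K)/a$ and $m\le C\log K$. Finally,
\[
\log T\ge Imd-C\log N\ge\sqrt{2IN\cdot Im}-C\log(KN).\qedhere
\]
\end{proof}

\subsection*{The binning approach}

A binned avalanche ends at a pause in the firing, even if many neurons are still active. When several independent modules are active, all of them must pause together, so their pause probabilities multiply. Each \emph{combination} of modules can then supply a timescale. We use this to prove Theorem~\ref{thm:bin}.

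Put $b=a-1>0$. Fix an integer $M\ge8Rr/I$ and let $\delta=1/M$. The network will be tuned to have firing rate $M$. A \emph{gap} is a time interval of length $\delta$ without firing.

For an undriven module of size $n$ started from one active neuron, let $\mu_n$ be the mean duration of the avalanche and $\mu_n\nu_j$ the mean time spent with $j\ge1$ active neurons. Let $v_n$ be the probability that this module, started instead from the distribution $\nu$, does not fire for a time $\delta$. Put $L_n=-\log v_n$. The next lemma is also proved in Appendix~1.

\begin{lemma}\label{lem:gap}
There is an $n_0$ such that the following hold for undriven modules of size $n\ge n_0$.

(i) $\mu_n\ge e^{In/2}$, \ $cn\le L_n\le R\delta n$, \ and $L_{n+1}\le L_n+C$.

(ii) Started from $\nu$, $\PP(A_t=j)\le\nu_j$ for $j\ge1$, and $\PP(A_t=0)\le t/\mu_n$.

(iii) From any state, and for any $s\ge n^4$, the interval $[s,s+\delta]$ is a gap with probability at least $v_n/2$.
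\end{lemma}

\subsubsection*{Construction of the network}

For each $y=1,2,4,\dots,y_{\max}$, let $g$ be the least integer with $g^r>ry$. For each pair of integers $0\le i<r$ and $0\le z<g$ with $zg^i\le ry$, include a separate module. Its size is the least $n\ge n_0$ with $L_n\ge y+zg^i$. By Lemma~\ref{lem:gap}(i), this module has $L_n\le y+zg^i+C$ and $n\le Cy$. The modules therefore use at most $Cy_{\max}^{1+1/r}$ neurons. We choose $y_{\max}$ of order $N^{r/(r+1)}$ so that this is at most $N/2$. We write $v_\kappa$, $L_\kappa$, $\mu_\kappa$ for the quantities belonging to module $\kappa$.

Given an integer $x\in[r,2ry_{\max}]$, choose $y$ with $ry\le x\le2ry$ and expand $x-ry$ in base $g$. The $r$ digits select a set $J(x)$ of $r$ distinct modules with
\begin{equation}\label{eq:digits}
x\le\sum_{\kappa\in J(x)}L_\kappa\le x+C,\qquad
\log\mu_\kappa\ge\frac{IL_\kappa}{2R\delta}\ge4ry\ge2x\quad(\kappa\in J(x)).
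\end{equation}

Give module $\kappa$ the total input $\eta_\kappa=N^{-6}v_\kappa^b/\mu_\kappa$, shared equally among its neurons. By detailed balance (see~\eqref{eq:Pi} in Appendix~1), its stationary distribution satisfies $\pi_j/\pi_0=\eta_\kappa\mu_\kappa\nu_j\prod_{i=1}^{j-1}(1+\eta_\kappa/(Ri))$. Hence
\begin{equation}\label{eq:stat}
\tfrac12N^{-6}v_\kappa^b\,\nu_j\le\pi_j\le2N^{-6}v_\kappa^b\,\nu_j\qquad(j\ge1).
\end{equation}

Finally, add $2M$ unconnected background neurons with input $h$, and leave any other neurons without synapses or input. The background fires at mean rate $2Mh/(1+h)$, and the modules at total mean rate at most $2N^{-5}$. We can therefore choose $h\in[1/2,1]$ so that the mean interspike interval is exactly $\delta$. This network has $\pi(\emptyset)\ge c$.

\subsubsection*{The probability of a long period without a gap}

Let $G(t)$ be the stationary probability that $[0,t]$ contains no gap. We show that
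\begin{equation}\label{eq:G}
N^{-C}t^{-b}\le G(t)\le N^Ct^{-b}\qquad(1\le t\le e^{ry_{\max}}).
\end{equation}

For the upper bound we may assume $t\ge N^6$. The interval $[0,t]$ then contains at least $t/(4N^4)$ consecutive blocks of length $2N^4$. Let $V$ be the product of $v_\kappa/2$ over the modules that are non-empty at the start of a block. With probability at least $c$, the modules have no input mark during the block and the background has none in its subinterval $[N^4,N^4+\delta]$. By Lemma~\ref{lem:gap}(iii), the block therefore contains a gap with probability at least $cV$, given the past.

By~\eqref{eq:stat} and independence, $\E V^{-b}\le(1+2^{1+b}N^{-6})^N\le2$. Call a block bad if $V<N^6/t$. Each block is bad with probability at most $2(N^6/t)^b$, so more than half are bad with probability at most $4(N^6/t)^b$. By successive conditioning, the probability that at least half are not bad and yet there is no gap is at most $(1-cN^6/t)^{t/(8N^4)}\le e^{-cN^2}$. This is at most $t^{-b}$, which proves the upper bound.

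For the lower bound take $x=\lceil\log(N^2t)\rceil$ and $J=J(x)$. It is enough that the firing of the modules in $J$ has no gap in $[0,t]$. By~\eqref{eq:stat} and~\eqref{eq:digits}, their joint stationary distribution is at least $N^{-C}t^{-b}$ times the product of their distributions $\nu$. Since $\mu_\kappa\ge N^4t^2$, they receive no input mark in $[0,t+1]$ with probability $1-o(1)$. It remains to show that undriven modules started from this product distribution have a gap in $[0,t]$ with probability $o(1)$.

By Lemma~\ref{lem:gap}(ii), all of them survive to time $t+1$ with probability $1-o(1)$. Let $\Omega$ be the Lebesgue measure of the times $s\le t+1$ at which all are non-empty and none fires in $(s,s+\delta]$. The same lemma gives
\[
\E\,\Omega\le(t+1)\prod_{\kappa\in J}v_\kappa\le2N^{-2}.
\]
At the first time when they have not fired for a time $\delta$, the silence continues for a further $1/(RN)$ with probability at least $e^{-1}$. If this first time is at most $t$, the silence continues, and all modules survive, then $\Omega\ge1/(RN)$. By Markov's inequality, a gap in $[0,t]$ has probability at most $2eR/N+o(1)$. This proves~\eqref{eq:G}.

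\subsubsection*{Distributions of binned size and duration}

For $t>\delta$, the interval $[0,t]$ has no gap exactly when it lies within a binned avalanche extended by $\delta$ at each end. At most one binned avalanche can have this property. By stationarity,
\[
G(t)=\lambda\,\E(\hat D+2\delta-t)_+=\lambda\int_t^\infty\PP(\hat D+2\delta>s)\,ds,
\]
where $\lambda\le M$ is the rate of binned avalanches. We also have $\lambda\ge c$, because with probability at least $c$ the network is empty at time $0$ and next fires in $(2\delta,3\delta)$.

The integrand is non-increasing, so for any $B>1$,
\[
\frac{G(t)-G(Bt)}{Bt}\le\lambda\,\PP(\hat D+2\delta>t)\le\frac{2G(t/2)}{t}\qquad(t\ge2).
\]
Take $B$ to be a sufficiently large power of $N$ and apply~\eqref{eq:G}, using monotonicity for small $t$. We find that $\PP(\hat D>t)$ is within a factor $N^C$ of $(1+t)^{-a}$ for $0\le t\le N^{-C}e^{ry_{\max}}$.

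We have $\hat S\ge\hat D$ since $\delta\le1$. The total firing rate is at most $(R+1)N$, so
\[
\PP\big(\hat S>1+2(R+1)Nt\big)\le\PP(\hat D>t)+e^{-t}.
\]
The same estimate therefore holds for $\hat S$, with a larger $C$. This proves the first part of Theorem~\ref{thm:bin}.

For the second part, consider any intermittent network and put $H=\sum_if(h_i)$. The stationary rate of leaving $\emptyset$ is $H\pi(\emptyset)$. It is at most the firing rate $1/\delta$, and it equals the rate of entering $\emptyset$, which is at most $1$. So $H\delta\le N$ and $H\le N$. After any firing, the network therefore empties without firing again with probability at least $N!/((R+2)N)^N$, and then stays empty for a time $\delta$ with probability at least $e^{-N}$. Hence $\PP(\hat S>t)\le(1-e^{-CN})^{\lfloor t\rfloor}$, which forces $\log T=O(N)$ when $K\le e^N$. \qed

\section*{Discussion}

For intermittent excitatory networks with a concave activation function and total weight at most $R>1$ per neuron, we have shown that:
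\begin{enumerate}
\item The longest power-law in avalanche size, avalanche duration or activity autocorrelation has range $\exp(N^{1/2+o(1)})$ at any large fixed tolerance. For $\log N\ll\log K\ll N$, a collection of separate fully connected modules is optimal to leading order in $\log T$.
\item The reason is that the logarithms of well-separated timescales share a total budget of about $IN$.
\item For tail exponents above one and a polynomial tolerance, binning extends the possible range to $\exp(N^{1-\varepsilon})$ for every $\varepsilon>0$.
\end{enumerate}

\subsection*{Power-laws and criticality}

The optimal networks consist of supercritical modules and are not tuned to a bifurcation. Their power-laws are far longer than that of the critical fully connected network, whose avalanche sizes are cut off near $N$. In this model, the length of a power-law is therefore no measure of proximity to the mean-field critical point. The far tails consist of very rare events, so our results describe what the model can generate and not what a recording of realistic length would reveal.

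\subsection*{The external input}

The constructions use inputs that differ greatly between modules, and for durations some non-uniformity is necessary. If all $h_i$ are equal, an avalanche starts at a uniformly chosen neuron, and~\eqref{eq:basic} gives $u_t(\xi)\le NF_D(t)$ for every $\xi$. If the power-law extends to $t_*=(2KN)^{1/a}$, then $u_{t_*}\le1/2$. In an intermittent network it follows that $F_D(t)\le(1-1/(2N))^{\lfloor t/t_*\rfloor}$. With uniform input the range of $F_D$ is thus at most polynomial in $KN$, whatever the wiring.

\subsection*{Validity of the results}

Our marker of LRTCs is the autocorrelation of network activity. Hartley et al.\ applied detrended fluctuation analysis to the sequence of inter-avalanche intervals, and we have not bounded the range of that statistic. At fixed tolerance, a factor $\sqrt{\log N}$ separates our bounds on $\log T$, except in the setting of Theorem~\ref{thm:fixed}. The upper bound relies on subadditivity, so it does not cover the quadratic activation function considered in~\cite{hartley}, or inhibition. Finally, Theorem~\ref{thm:bin} requires $a>1$. We do not know whether binning can exceed the bound of Theorem~\ref{thm:main} at the size exponent $3/2$.

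\section*{Appendix 1: A single module}

In an undriven module, $A_t$ is a birth--death chain with birth rates $b_j=Rj(1-j/n)$ and death rates $j$. In an avalanche started from one neuron, the mean number of steps from $j$ to $j-1$ is
\begin{equation}\label{eq:Pi}
\Pi_j=\prod_{i=1}^{j-1}R(1-i/n),\qquad\text{and so}\qquad \mu_n\nu_j=\Pi_j/j,\qquad \E S=\sum_j\Pi_j .
\end{equation}
Put $x_*=1-1/R$. The sequence $\Pi_j$ is unimodal, with its maximum at some $j_*=x_*n+O(1)$. By Stirling's formula the maximum is of order $e^{In}$ and the peak is Gaussian, with width of order $\sqrt n$. Thus $\E S$ is of order $n^{1/2}e^{In}$ and $\mu_n$ is of order $n^{-1/2}e^{In}$. Moreover $\nu$ has exponentially small mass outside $[x_*n/2,(1+x_*)n/2]$, and $\min_j\nu_j\ge e^{-Cn}$.

\subsection*{Proof of Lemma~\ref{lem:module}}

The passage from $k$ to $k-1$ takes mean time $\Pi_k^{-1}\sum_{j\ge k}\Pi_j/j$ and involves $\Pi_k^{-1}\sum_{j\ge k}\Pi_j$ recoveries on average. For $k>j_*$ both are at most $n$. Also $\sum_{k\le j_*}\Pi_k^{-1}\le C$, because $\Pi_k$ grows geometrically up to $j_*/2$ and does not decrease before $j_*$.

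From every state, the mean remaining time is therefore at most $C\mu_n$ and the mean remaining number of recoveries is at most $C\,\E S$. Iterating Markov's inequality gives the upper bounds on $F_D^{(n)}$ and $F_S^{(n)}$. These imply $\E D^2\le C\mu_n^2$ and $\E S^2\le C(\E S)^2$, and the Paley--Zygmund inequality gives the lower bounds.

The denominator of $F_C^{(n)}$ is of order $n^2\mu_n$. The numerator is at most $n^2\E(D-t)_+\le Cn^2\mu_ne^{-ct/\mu_n}$. The mean time spent with $0<A<x_*n/2$ is $o(\mu_n)$, so the numerator is at least $(x_*n/2)^2\big(\E(D-t)_+-o(\mu_n)\big)$. This is at least $cn^2\mu_n$ for $t\le\mu_n/2$. \qed

\subsection*{Proof of Lemma~\ref{lem:gap}}

(i) The bound on $\mu_n$ follows from its order found above. We have $v_n=\sum_j\nu_j\psi_j$ with
\[
\psi_j=\E\exp\Big(-\int_0^\delta b_{\zeta_s}\,ds\Big),
\]
where $\zeta_s$ is the pure death process started from $j$, in which each individual dies at rate $1$. Since $b_j\le Rn$, we get $L_n\le R\delta n$.

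If $x_*n/2\le j\le(1+x_*)n/2$, the binomial variable $\zeta_\delta$ exceeds $x_*n/6$ except with exponentially small probability. In that case $b_{\zeta_s}\ge cn$ throughout $[0,\delta]$. Hence $L_n\ge cn$.

Replacing $n$ by $n+1$ does not decrease $\Pi_j$, multiplies $\mu_n$ by at most $C$, and increases $b_j$ by at most $R$ for $j\le n$. Hence $v_{n+1}\ge cv_n$.

(ii) Let $A'$ be the chain with the step from $1$ to $0$ suppressed. It is reversible with stationary distribution $\nu$, and $A$ is obtained by killing $A'$ at rate $1$ while it is at $1$. Both claims follow, since $\nu_1=1/\mu_n$.

(iii) The Dirichlet form of $A'$ is $\mathcal E(\varphi)=\mu_n^{-1}\sum_{k\ge2}\Pi_k(\varphi_k-\varphi_{k-1})^2$. By unimodality, every edge between $j$ and $j_*$ has coefficient at least $\Pi_j/\mu_n\ge\nu_j$. The Cauchy--Schwarz inequality gives $\nu_j(\varphi_j-\varphi_{j_*})^2\le n\mathcal E(\varphi)$, so the spectral gap is at least $n^{-2}$. For $s\ge n^4$ and any non-empty initial state,
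\[
\PP(A'_s=j)\ge\nu_j\Big(1-\frac{e^{-s/n^2}}{\min_k\nu_k}\Big)\ge\frac{\nu_j}{2}.
\]
Now $A_s$ equals either $A'_s$ or $0$, and $\psi_0=1$. Hence $\E\psi_{A_s}\ge\E\psi_{A'_s}\ge v_n/2$. From the empty state the claim is trivial. \qed

\section*{Appendix 2: Durations at a fixed tolerance}

Here we prove Theorem~\ref{thm:fixed}. Let $Y_t$ be the dual process started from all $N$ neurons, so that $u_t(\xi)=\PP(Y_t\cap\xi\ne\emptyset)$. The function $m(t)=\E|Y_t|=\sum_iu_t(\{i\})$ decreases from $N$. We show that each timescale $s$ lowers it by at least $c\log s$.

\subsection*{The cost of one timescale}

We claim that, for $1024\le s<s'$,
\begin{equation}\label{eq:cost}
u_s(\xi)-u_{s'}(\xi)\ge\tfrac14\ \text{ for some }\xi\quad\Longrightarrow\quad m(s/2)-m(s')\ge c\log s .
\end{equation}
Let $Y'$ be the dual process started from all neurons at the earlier time $s-s'$, and coupled with $Y$ so that $Y'_t\subseteq Y_t$. Put $\Delta_t=|Y_t\setminus Y'_t|$. This process is absorbed at $0$, and the hypothesis gives $\PP(\Delta_s>0)\ge1/4$.

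A neuron in the difference has a recovery mark, and no arrow by which it adds another neuron, during the next unit of time with probability at least $q=(1-e^{-1})e^{-R}$. These events are independent, so the difference vanishes within that unit with probability at least $q^{\Delta_t}$. Define $k$ by $q^k=s^{-1/2}$. The mean number of integer times with $0<\Delta_t\le k$ is then at most $\sqrt s$.

Hence some integer $t\in[s/2,s]$ has $\PP(0<\Delta_t\le k)\le4/\sqrt s\le1/8$. For this $t$ we have $\PP(\Delta_t>k)\ge1/8$, and so
\[
k/8\le\E\Delta_t=m(t)-m(t+s'-s)\le m(s/2)-m(s').
\]
This proves~\eqref{eq:cost}.

\subsection*{Counting the timescales}

Write $p=\pi(\emptyset)$, and put
\[
M_1=\Big\lceil\frac2p\log(2^{a+2}K)\Big\rceil,\qquad M_2=3(16K)^{1/a},\qquad\Lambda=2M_1M_2 .
\]
Let $1\le t\le T/M_2$. We claim that some state has both $u_{t/M_1}>1/2$ and $u_{M_2t}\le1/4$.

Suppose not. By~\eqref{eq:basic}, an avalanche visits a state with $u_{M_2t}>1/4$ with probability at most $4F_D(M_2t)$. From every other state it ends within time $t/M_1$ with probability at least $p/2$. The power-law gives $F_D(t)\le2^aKF_D(2t)$ and $F_D(M_2t)\le F_D(2t)/16$. Therefore
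\[
F_D(2t)\le(1-p/2)^{M_1}F_D(t)+4F_D(M_2t)\le\tfrac12F_D(2t),
\]
which is a contradiction.

Now take $t=M_1\Lambda^j$ with $j\ge4$ and $\Lambda^{j+1}\le T$. Since $\Lambda\ge6$, we can apply~\eqref{eq:cost} with $s=\Lambda^j$ and $s'=\Lambda^{j+1}/2$ to obtain
\[
m(\Lambda^j/2)-m(\Lambda^{j+1}/2)\ge cj\log\Lambda .
\]
The left sides sum to at most $N$. Hence $\log T\le C\sqrt{N\log\Lambda}+C\log\Lambda$, and $\log\Lambda\le C\log(2K/p)$. \qed

\end{document}
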